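\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem*{claim}{Claim}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\el}{\eta_{\mathrm l}}
\newcommand{\eg}{\eta_{\mathrm g}}
\newcommand{\sg}{\sigma_{\mathrm g}}
\newcommand{\su}{\sigma_{\mathrm l}}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{rms}}}

\title{Two Linear Inequalities Suffice for Federated Sharpness-aware
Minimization: A Corrected Theorem with a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In federated learning, FedSAM and FedLESAM evaluate each local gradient at a
point displaced by a radius $\rho$. The main theorem of \citet{fan} asserts that
on $L$-smooth objectives their average gradient norm tends to zero even when
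$\rho$ is fixed. That theorem is false, so it cannot be proved as stated. On a
one-dimensional instance without noise or heterogeneity, both algorithms keep
the gradient norm arbitrarily close to $L\rho$. We prove a corrected theorem:
the root-mean-square gradient norm is at most $L\rho+\sqrt{B_T}$, where $B_T$ is
the published bound with its noise and heterogeneity terms repaired. The
learning rates and numerical constants are unchanged, and the extra term charged
to FedSAM disappears. The proof consists of two linear inequalities in two
unknowns and needs no recursion for the client drift. Explicit examples show
that none of our changes to the hypotheses or the conclusion can be undone.
\end{abstract}

\begin{table}[ht]
\centering\small
\caption{Nonconvex guarantees with a fixed perturbation radius.}
\label{tab:related}
\begin{tabular}{l|ll}
\toprule
Work & Algorithm & Gradient norm as $T\to\infty$\\
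\midrule
\citet{si} & centralized SAM & at most $L\rho$, sharp in order\\
\citet{fan} & FedSAM, FedLESAM & zero (refuted by Theorem~\ref{thm:false})\\
\citet{yuan} & FedSAM with filtered perturbations & residual depending on $\rho$\\
This paper & FedSAM, FedLESAM & at most $L\rho$, with sharp constant\\
\bottomrule
\end{tabular}
\end{table}

\section{Introduction}
Federated learning (FL) trains one model on data spread over many clients,
usually by alternating local gradient steps with averaging \citep{fedavg}. To
favor flat minima, FedSAM \citep{qu,caldarola} replaces each local step by a step
of sharpness-aware minimization (SAM) \citep{sam}. FedLESAM \citep{fan} saves
the second gradient evaluation of SAM by reading the perturbation off the last
global update.

Theorem~1 of \citet{fan} gives one convergence bound for both algorithms, with a
radius that is independent of the number of rounds. Its derivation passes
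through six lemmas, three of them quoted without proof. Our aim is a simpler
proof, but the statement has to be corrected first. A fixed radius is known to
leave a residual gradient in centralized SAM (Table~\ref{tab:related}), and we
show that it does so in FedLESAM too, even on a quadratic.

Once the residual is allowed for, the direction of the perturbation plays no
role. A round is then one step of minibatch SGD with an error. The server update
bounds the gradient by that error, and the client update bounds the error by a
small multiple of the gradient and of itself. This paper makes three
contributions:
\begin{itemize}[leftmargin=15pt]
\item We disprove the published theorem for both algorithms and locate the
faulty step (Sec.~\ref{sec:rethink}).
\item We give a short, self-contained proof of a corrected theorem with the
published learning rates and constants
(Secs.~\ref{sec:method}--\ref{sec:analysis}).
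\item We undo the corrections one at a time and show that the statement fails
each time (Sec.~\ref{sec:ablation}).
\end{itemize}

\section{Preliminaries}
We fix the notation and the two algorithms here. Appendix~\ref{app:related}
discusses earlier work, and Appendix~\ref{app:proof} contains all proofs.

\subsection{Basic Notations}
\begin{itemize}[leftmargin=15pt]
\item $i\in\{1,\dots,N\}$, $k\in\{0,\dots,E-1\}$, $t\ge0$: client, local step and
round.
\item $F_i:\mathbb R^d\to\mathbb R$ and $F=\frac1N\sum_iF_i$: client and global
objectives. The gap $D=F(w^0)-\inf F$ is finite.
\item $\nabla F_i(u,\xi_i)$: gradient at $u$ on a random minibatch $\xi_i$ of
client $i$. The minibatches $\xi_{i,k}^t$ used in training are independent, and
$\xi_{i,k}^t$ is distributed as $\xi_i$.
\item $\el,\eg>0$: local and global learning rates. With $L$ the smoothness
constant, put $\gamma=\eg\el E$ and $h=\el EL$.
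\item $M_T$ and $R_T$: the two measures of stationarity
\[
M_T=\frac1T\sum_{t=1}^T\Ex\|\nabla F(w^{t+1})\|,\qquad
R_T=\Big(\frac1T\sum_{t=1}^T\Ex\|\nabla F(w^{t+1})\|^2\Big)^{1/2}.
\]
Jensen's inequality gives $M_T\le R_T$.
\end{itemize}

\subsection{Federated Learning via FedSAM and FedLESAM}
All clients take part in every round. From a fixed $w^0$, the iterates are
defined for all $t\ge0$ by $w_{i,0}^t=w^t$ and
\begin{equation}\label{eq:alg}
g_{i,k}^t=\nabla F_i(w_{i,k}^t+\delta_{i,k}^t,\xi_{i,k}^t),\qquad
w_{i,k+1}^t=w_{i,k}^t-\el g_{i,k}^t,\qquad
w^{t+1}=w^t-\frac{\eg}{N}\sum_i(w^t-w_{i,E}^t).
\end{equation}
The algorithms differ only in the perturbation:
\[
\text{FedSAM: }\ \delta_{i,k}^t=
\rho\frac{\nabla F_i(w_{i,k}^t,\xi_{i,k}^t)}{\|\nabla F_i(w_{i,k}^t,\xi_{i,k}^t)\|},
\qquad
\text{FedLESAM: }\ \delta_{i,k}^t=\rho\frac{w^{t-1}-w^t}{\|w^{t-1}-w^t\|}.
\]
We set $0/\|0\|=0$, and $w^{-1}=0$ as in \citet{fan}. Their learning rates for a
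horizon $T$ are
\begin{equation}\label{eq:rates}
\el=\frac1{\sqrt T\,EL},\quad \eg=\sqrt{EN},\qquad\text{so that}\qquad
h=\frac1{\sqrt T},\quad \gamma L=\sqrt{\frac{EN}{T}}.
\end{equation}

\section{Rethink the Fixed-Radius Bound}\label{sec:rethink}
We first recall the published statement and then refute it.

\subsection{The Published Claim and Recent Works}
\begin{claim}[{\citealp[Theorem~1]{fan}}]
Suppose that each $F_i$ is $L$-smooth, that $\|\nabla F_i-\nabla F\|\le\sg$, and
that the normalizations of $\nabla F_i(u,\xi_i)$ and $\nabla F_i(u)$ are at
mean-square distance at most $\su^2$. With the rates \eqref{eq:rates},
\begin{equation}\label{eq:claim}
M_T\le\frac{10LD}{C\sqrt{TEN}}+\frac{90L^2\rho^2\sg^2}{CTE}
+\frac{180L^2\rho^2}{CT}+\Delta+\frac{L^2\su^2\rho^2}{C\sqrt{TEN}},
\end{equation}
where $\Delta=\frac{120L^2\rho^2}{CET^2}+\frac{2L^2\rho^2}{CT}$ for FedSAM and
$\Delta=0$ for FedLESAM.
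\end{claim}

The original requires $C\ge\frac12-30h^2\ge0$. Increasing $C$ only strengthens
the claim, so we take $C=\frac12-30h^2$, which is positive exactly when $T>60$.
For fixed $\rho$, the right side of \eqref{eq:claim} tends to zero as
$T\to\infty$. When $E=N=1$, FedSAM is ordinary SAM, so this half of the claim
already conflicts with the nonconvex example of \citet{si}. The FedLESAM
perturbation is not the current gradient and needs its own argument.

\subsection{Counterexample and Motivation}
\begin{theorem}\label{thm:false}
Fix $L,\rho>0$, $E,N\ge1$ and $\kappa\in(0,1)$. There is an $L$-smooth instance
on $\mathbb R$ with identical clients, exact gradients and $D\le L\rho^2$ on
which, for every $T>EN$, FedSAM and FedLESAM with the rates \eqref{eq:rates}
both satisfy
\[
|F'(w^t)|\ge\kappa L\rho\qquad\text{for all }t\ge0.
\]
For FedLESAM the same holds with $F(w)=Lw^2/2$.
\end{theorem}

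Thus \eqref{eq:claim} fails for all large $T$. It still fails if the gradient
norm is squared, if the average is replaced by a minimum, or if the constants
are enlarged. For example, with $L=\rho=E=N=1$, $\kappa=\frac12$ and $T=10^4$,
the instance has $D=\frac78$. The right side of \eqref{eq:claim} is then below
$0.22$, while every squared gradient is at least $0.25$.

The faulty step is the identification of $w^t$ with its perturbed version
$\tilde w^t$. \citet{fan} equate the losses at these two points when proving
their Lemma~6, and the gradient norms when proving their Theorem~1. In our
instance, the gradient norm tends to $0$ at $\tilde w^t$ and to $L\rho$ at
$w^t$. We therefore work with $w^t$ throughout and count the perturbation as an
error.

\section{Method: A Round as One Inexact SGD Step}\label{sec:method}
The proof uses one decomposition and one norm.

\subsection{Separate Noise from Error on the Client}
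Let $z_{i,k}^t=w_{i,k}^t+\delta_{i,k}^t$ for FedLESAM and
$z_{i,k}^t=w_{i,k}^t$ for FedSAM. In both cases this point is known before
$\xi_{i,k}^t$ is drawn. Define the noise $n_{i,k}^t$ and the error $e_{i,k}^t$
by
\begin{equation}\label{eq:split}
n_{i,k}^t=\nabla F_i(z_{i,k}^t,\xi_{i,k}^t)-\nabla F_i(z_{i,k}^t),\qquad
g_{i,k}^t=\nabla F_i(w^t)+n_{i,k}^t+e_{i,k}^t.
\end{equation}
The error contains the effects of both the perturbation and the client drift.

\subsection{Total Framework}
Fix a number of rounds $S$. For a sequence $X=(X^t)$ of random vectors, let
\[
\rms{X}=\Big(\frac1S\sum_{t=0}^{S-1}\Ex\|X^t\|^2\Big)^{1/2}.
\]
This is an $L^2$ norm, so the triangle and Cauchy--Schwarz inequalities apply.
With $G^t=\nabla F(w^t)$, our two unknowns are
\[
r=\rms{G},\qquad b=\frac1{EN}\sum_{i,k}\rms{e_{i,k}}.
\]
Up to explicit terms that vanish as $T\to\infty$ under \eqref{eq:rates}, the
server update gives $r\le b$ and the client update gives
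$b\le L\rho+\frac h2r+hb$. Solving these two inequalities bounds $r$. Because we
add norms instead of squared norms, no constant factor is lost on $L\rho$.

\section{Theoretical Analysis}\label{sec:analysis}

\subsection{Basic Assumptions}
Assumptions~\ref{a:smooth} and~\ref{a:het} are those of the Claim.
Assumption~\ref{a:var} replaces its condition on normalized gradients, which
always holds with $\su=2$ and so cannot control the size of the noise.
Assumption~\ref{a:sample} is needed only because FedSAM uses each minibatch
twice. Each condition is required for all $i,u,v$.

\begin{assumption}[Smoothness]\label{a:smooth}
$\|\nabla F_i(u)-\nabla F_i(v)\|\le L\|u-v\|$.
\end{assumption}
\begin{assumption}[Heterogeneity]\label{a:het}
$\|\nabla F_i(u)-\nabla F(u)\|\le\sg$.
\end{assumption}
\begin{assumption}[Noise]\label{a:var}
$\Ex\nabla F_i(u,\xi_i)=\nabla F_i(u)$ and
$\Ex\|\nabla F_i(u,\xi_i)-\nabla F_i(u)\|^2\le\sigma^2$.
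\end{assumption}
\begin{assumption}[Minibatch smoothness, FedSAM only]\label{a:sample}
$\|\nabla F_i(u,\xi_i)-\nabla F_i(v,\xi_i)\|\le L\|u-v\|$ for every $\xi_i$.
\end{assumption}

\subsection{Convergence Results and Trade-off}
\begin{theorem}\label{thm:main}
Consider FedLESAM under Assumptions~\ref{a:smooth}--\ref{a:var}, or FedSAM under
Assumptions~\ref{a:smooth}--\ref{a:sample}, with any $\rho\ge0$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $\gamma L\le1$ and $h<\frac23$, then for every $S\ge1$,
\[
\Big(\frac1S\sum_{t=0}^{S-1}\Ex\|\nabla F(w^t)\|^2\Big)^{1/2}
\le\frac{L\rho+\sqrt A+\nu+h\sg/2}{1-3h/2},
\]
where $A=\frac{2D}{\gamma S}+\frac{\gamma L\sigma^2}{EN}$ and
$\nu=\el L\sigma\sqrt{(E-1)/2}$.
\item With the rates \eqref{eq:rates}, $T>60$ and $T\ge EN$,
\begin{equation}\label{eq:main}
M_T\le R_T\le L\rho+\sqrt{B_T},\qquad
B_T=\frac{10LD}{C\sqrt{TEN}}+\frac{90\sg^2}{CT}+\frac{180L^2\rho^2}{CT}
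+\frac{\sigma^2}{C\sqrt{TEN}}.
\end{equation}
\end{enumerate}
\end{theorem}

The quantity $B_T$ is the right side of \eqref{eq:claim} with $\Delta=0$, with
$\sg^2$ in place of $L^2\rho^2\sg^2/E$, and with $\sigma^2$ in place of
$L^2\su^2\rho^2$. The two algorithms receive the same bound. The proof covers
any perturbations of norm at most $\rho$ that are chosen from past information.
Under Assumption~\ref{a:sample} they may also depend on the current minibatch.

For a fixed radius, \eqref{eq:main} gives $\limsup_{T}R_T\le L\rho$. By
Theorem~\ref{thm:false}, no smaller multiple of $L\rho$ is possible for either
algorithm. If instead $\rho=O((TEN)^{-1/4})$, then
$R_T^2\le2L^2\rho^2+2B_T=O(1/\sqrt{TEN})$. The published rate, including its
linear speedup, therefore holds for the squared gradient norm when the radius
shrinks at this pace.

\subsection{Estimation Error}
The quadratic instance of Theorem~\ref{thm:false} also bears on Theorem~2 of
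\citet{fan}, which bounds the distance between the estimated and true gradient
directions. For $E=N=1$ their bound is $3/T$. In every round of this instance
the estimated direction is $+1$ and the true direction is $-1$, so the distance
is $2$ and that bound fails as well. Theorem~\ref{thm:main} does not rely on the
accuracy of the estimate.

\section{Ablation of the Corrections}\label{sec:ablation}
Theorem~\ref{thm:false} accounts for the term $L\rho$ in \eqref{eq:main}. Items
(i)--(v) below account for every other respect in which
Theorem~\ref{thm:main}(b) assumes more or concludes less than the Claim. Item
(vi) rules out reading the Claim as a statement about perturbed iterates.

\begin{theorem}\label{thm:ablation}
Keep everything in Theorem~\ref{thm:main}(b) except the feature named. Apart
from \textup{(v)}, each item applies to both algorithms.
\begin{enumerate}[label=\textup{(\roman*)}]
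\item The square root cannot be removed: $M_T\le L\rho+B_T$ can fail.
\item The variance $\sigma^2$ must appear: $M_T$ has no finite bound in terms of
$L,\rho,D,\su,\sg,T,E,N$ alone.
\item The term $90\sg^2/(CT)$ cannot be multiplied by $L^2\rho^2$, nor by $1/E$.
\item The condition $T\ge EN$ cannot be weakened to $T\ge EN/9$.
\item Assumption~\ref{a:sample} cannot be dropped for FedSAM.
\item The residual persists at the perturbed points. For every $T$ there is an
instance with $E=N=1$, exact gradients and $D\le L\rho^2$ on which
$|F'(w^t+\delta_{1,0}^t)|\ge\frac23L\rho$ for all $t$.
\end{enumerate}
\end{theorem}

\section{Conclusion}
With a fixed radius, neither FedSAM nor FedLESAM need approach a stationary
point, and the worst-case limiting gradient norm is exactly $L\rho$. The
corrected bound follows from one inequality for the server and one for the
clients. These results concern worst-case stationarity under full
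participation. They do not bear on the test accuracy or the computational
savings reported for FedLESAM.

\appendix
\section{Related Works}\label{app:related}
\textbf{Federated Learning.}
The rates \eqref{eq:rates} and the condition $T\ge EN$ appear in the FedAvg
analysis of \citet{yang}. That analysis, like the one of \citet{scaffold}, rests
on a drift lemma obtained by unrolling a recursion for squared distances.
Absorbing the drift into its own upper bound is also a known device, used for
squared norms by \citet{fednova} and \citet{fedexp}. We apply it once, to an
unsquared norm over the whole run, and to the drift and the perturbation
together. Our server inequality is the descent argument for biased SGD
\citep{biased}, with one more term because our noise and error may be
correlated. Theorem~\ref{thm:ablation}(iii) uses the familiar bias of FedAvg on
clients with different curvatures, as in \citet{scaffold}.

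\medskip\noindent\textbf{Sharpness-aware Minimization.}
The residual caused by a fixed radius is due to \citet{si}. They prove
centralized bounds with an additive $L^2\rho^2$ and show that its order cannot be
improved. \citet{adly} compute a floor of exactly $L\rho$ for SAM on a quadratic
with step size $1/L$. Theorem~\ref{thm:false} obtains this constant with the
vanishing rates \eqref{eq:rates}, for all $E$ and $N$, and for the FedLESAM
perturbation.

\medskip\noindent\textbf{Sharpness-aware Minimization in FL.}
\citet{fan} adapt the lemmas of \citet{qu}, whose stated rates use
$\rho=O(1/\sqrt T)$. The closest precedent for Theorem~\ref{thm:main} is
Proposition~1 of \citet{yuan}, on a filtered variant of FedSAM. They already use
only the norm of the perturbation, handle minibatch reuse by sample-wise
smoothness, and observe that $\rho=O(T^{-1/4})$ removes the residual. We claim
none of these ideas, and we have not compared constants with theirs. What we add
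is the reduction to two linear inequalities, the sharp corrected form of
\eqref{eq:claim}, the treatment of FedLESAM without minibatch smoothness, and
the counterexamples.

\section{Details of the Theoretical Analysis}\label{app:proof}
The proofs use no result from the papers above.

\subsection{Proof of Theorem~\ref{thm:false}}
Give every client the objective $F$ with
\[
F'(w)=L\min\{|w|,\,w+2\rho\},
\]
and start at $w^0=-\kappa\rho$. The derivative is $L$-Lipschitz, $F$ is minimized
at $-2\rho$, and $D\le\int_{-2\rho}^0F'=L\rho^2$.

Let $I=(-\rho,0)$. For $w\in I$ we have $F'(w+\rho)=L(w+\rho)$. A local step
from $w\in I$ with perturbation $+\rho$ therefore multiplies $w+\rho$ by
$1-\el L\in(0,1)$ and stays in $I$. A round of such steps from $w^t\in I$ gives
\[
w^{t+1}+\rho=(1-\theta)(w^t+\rho),\qquad
0<\theta=\eg\big(1-(1-\el L)^E\big)\le\gamma L<1,
\]
so $-\rho<w^{t+1}<w^t$.

By induction, both algorithms always choose the perturbation $+\rho$. FedSAM
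does so because $F'>0$ on $I$. FedLESAM does so because
$0=w^{-1}>w^0>\dots>w^t$. Hence $w^t$ decreases from $-\kappa\rho$ to $-\rho$,
and $|F'(w^t)|=L|w^t|\ge\kappa L\rho$.

FedLESAM evaluates $F'$ only on $(0,\rho)$, where $F'(w)=Lw$. It therefore has
the same iterates on $Lw^2/2$, whose derivative at $w^t$ also has absolute value
$L|w^t|$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
\textbf{Noise and error.}
Reveal the minibatches in lexicographic order of $(t,k,i)$. By
Assumption~\ref{a:var}, each $n_{i,k}^t$ has conditional mean zero and
conditional second moment at most $\sigma^2$. The noises of round $t$ are thus
orthogonal in $L^2$ to one another and to $G^t$. By \eqref{eq:split},
\[
e_{i,k}^t=
\big[\nabla F_i(w_{i,k}^t+\delta_{i,k}^t,\xi_{i,k}^t)
-\nabla F_i(z_{i,k}^t,\xi_{i,k}^t)\big]
+\big[\nabla F_i(z_{i,k}^t)-\nabla F_i(w^t)\big].
\]
The first bracket is zero for FedLESAM. For FedSAM its norm is at most $L\rho$,
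by Assumption~\ref{a:sample}. Applying Assumption~\ref{a:smooth} to the second
bracket gives, in both cases,
\begin{equation}\label{eq:err}
\|e_{i,k}^t\|\le L\rho+L\|w_{i,k}^t-w^t\|.
\end{equation}
In particular, each step preserves square integrability, so all expectations
below are finite.

\medskip\noindent\textbf{The server inequality.}
Let $n^t$ and $e^t$ be the averages of $n_{i,k}^t$ and $e_{i,k}^t$ over $(i,k)$,
and put $s=\sigma/\sqrt{EN}$. Then
\[
w^{t+1}=w^t-\gamma(G^t+e^t+n^t),\qquad \rms{e}\le b,\qquad \rms{n}\le s.
\]
Smoothness gives $F(u+v)\le F(u)+\langle\nabla F(u),v\rangle+\frac L2\|v\|^2$.
Since $\Ex\langle G^t,n^t\rangle=0$,
\begin{align*}
\frac2\gamma\,\Ex\big[F(w^{t+1})-F(w^t)\big]
&\le\Ex\big[-2\langle G^t,G^t+e^t\rangle+\gamma L\|G^t+e^t\|^2
+2\gamma L\langle e^t,n^t\rangle+\gamma L\|n^t\|^2\big]\\
&\le\Ex\big[-\|G^t\|^2+\|e^t\|^2
+2\gamma L\langle e^t,n^t\rangle+\gamma L\|n^t\|^2\big],
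\end{align*}
where the second line uses $\gamma L\le1$ on the term $\|G^t+e^t\|^2$. Average
over $t<S$. The left side telescopes to at least $-2D/(\gamma S)$, so
$r^2\le A+2\gamma Ls\,b+b^2$. As $(\gamma Ls)^2\le\gamma Ls^2\le A$, this gives
\begin{equation}\label{eq:server}
r\le\sqrt A+b.
\end{equation}

\noindent\textbf{The client inequality.}
By \eqref{eq:alg} and \eqref{eq:split},
\[
w_{i,k}^t-w^t=-\el\Big(k\nabla F_i(w^t)+\sum_{j<k}n_{i,j}^t
+\sum_{j<k}e_{i,j}^t\Big).
\]
Insert this in \eqref{eq:err}. The triangle inequality, Assumption~\ref{a:het}
and orthogonality of the noises give
\[
\rms{e_{i,k}}\le L\rho+\el L\Big(k(r+\sg)+\sqrt k\,\sigma
+\sum_{j<E}\rms{e_{i,j}}\Big).
\]
Average over $(i,k)$. The mean of $k$ is $(E-1)/2$, and the mean of $\sqrt k$ is
at most $\sqrt{(E-1)/2}$. Hence
\begin{equation}\label{eq:client}
b\le L\rho+\tfrac h2(r+\sg)+\nu+hb.
\end{equation}

\noindent\textbf{Part (a).}
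By \eqref{eq:server}, both $r$ and $b$ are at most $m=\sqrt A+b$. Then
\eqref{eq:client} gives $m\le L\rho+\sqrt A+\nu+\frac h2\sg+\frac{3h}2m$, which
proves (a).

\medskip\noindent\textbf{Part (b).}
It remains to match the published constants. The hypotheses give $\gamma L\le1$
and $h<\frac12$, so (a) applies. Take $S=T+2$. Then
\[
\frac{\sigma^2}{\sqrt{TEN}}\le A\le\frac{2LD+\sigma^2}{\sqrt{TEN}},\qquad
\nu^2=\frac{(E-1)\sigma^2}{2E^2T}\le\frac{\sigma^2}{8T}\le\frac A8,\qquad
R_T\le\sqrt{1+2h^2}\;r\le(1+h^2)r.
\]
Since $(1-2h)(1+h^2)\le1-\frac{3h}2$, part (a) and Cauchy--Schwarz yield
\begin{align*}
(1-2h)(R_T-L\rho)
&\le(1+8^{-1/2})\sqrt A+2hL\rho+\tfrac h2\sg\\
&\le\Big((1+8^{-1/2})^2+\tfrac4{180}+\tfrac1{360}\Big)^{1/2}
\Big(A+180h^2L^2\rho^2+90h^2\sg^2\Big)^{1/2}.
\end{align*}
The first bracket equals $1.857\ldots<\frac{28}{15}$, and the second is at most
$CB_T$. Finally,
\[
(1-2h)^2-\tfrac{28}{15}C=\tfrac1{15}(1-30h)^2\ge0,
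\]
so $R_T-L\rho\le\sqrt{B_T}$. \qed

\subsection{Proof of Theorem~\ref{thm:ablation}}
All instances are one-dimensional, and gradients are exact unless stated
otherwise. In (i)--(iv) we compute with $\rho=0$, where the algorithms coincide.
The conclusions extend to positive radii as follows. Run radius $\rho$ and
radius $0$ on the same minibatches. In these instances the minibatch gradients
are $L$-Lipschitz, so a local step turns a gap $x$ between the runs into at most
$x+\el L(x+\rho)$. The server step is linear. Hence the iterates up to $w^{T+1}$
differ by at most $c\rho$, where $c$ depends only on $T,E,N$. Every strict
violation at $\rho=0$ therefore persists for small $\rho>0$.

\medskip\noindent\textbf{(i)}
Take $E=N=1$ and $F(w)=Lw^2/2$, so that $w^t=(1-h)^tw^0$. Then $M_T$ is a
positive multiple of $|w^0|$, while $B_T$ is a multiple of $|w^0|^2$. Thus
$M_T>B_T$ for small $w^0\ne0$.

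\medskip\noindent\textbf{(ii)}
Take $E=N=1$, $w^0=0$ and $\nabla F_1(w,\xi)=Lw+\sigma\xi$, with $\xi$ a uniform
sign. Then $D=\sg=0$, and $\su=2$ is valid for every $\sigma$. But $M_T$ is a
positive multiple of $\sigma$, which is arbitrary.

\medskip\noindent\textbf{(iii)}
Take $L=\sg=1$, $N=2$, $E\ge2$, $w^0=0$ and
\[
F_1'(w)=\tfrac w2+\varphi(w),\qquad F_2'(w)=\tfrac w2-\varphi(w),\qquad
\varphi(w)=\min\big\{1,\max\{0,\tfrac{w+1}2\}\big\}.
\]
The assumptions hold, $F'(w)=w/2$, and $D=0$. On $[-1,1]$ we have
$F_1'=w+\frac12$ and $F_2'=-\frac12$. Put $q=1-(1-h/E)^E$. While the iterates
stay in this interval, a round moves the two clients by $-q(w^t+\frac12)$ and
$h/2$. Hence
\[
w^t=\big(1-(1-\eg q/2)^t\big)w_\infty,\qquad
w_\infty=\frac{h-q}{2q}=\frac{E-1}{4E}\,h+O(h^2).
\]
Fix $E$ and let $T\to\infty$. All global and local iterates are $O(h)$, so they
do stay in $[-1,1]$. Since $\eg q\to0$ and $T\eg q\to\infty$,
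\[
TR_T^2\longrightarrow\frac{(E-1)^2}{64E^2}\ge\frac1{256}.
\]
With the factor $L^2\rho^2$, the bound would give $R_T=0$. With the factor
$1/E$, it would give $\limsup_T TR_T^2\le180/E$, which fails for large $E$.

\medskip\noindent\textbf{(iv)}
Take $E=1$, $N=9T$, $F_i(w)=Lw^2/2$ and $w^0=1$. Then $\gamma L=3$ and
$w^t=(-2)^t$, so $R_T\ge4L$. Since $CT=T/2-30\ge\frac12$, we have
$B_T=5L^2/(3CT)\le10L^2/3<R_T^2$.

\medskip\noindent\textbf{(v)}
Take $E=N=1$, $F(w)=Lw^2/2$, $\rho>0$, $w^0=2\rho$ and $\sigma=4L\rho$. Choose a
continuous $\varphi$ with $|\varphi|\le\sigma$ and
\[
\varphi(\rho)=L\rho,\qquad\varphi(2\rho)=4L\rho,\qquad\varphi(3\rho)=-3L\rho.
\]
Let $\nabla F_1(w,\xi)=Lw+\xi\varphi(w)$, with $\xi$ a uniform sign.
Assumptions~\ref{a:smooth}--\ref{a:var} hold. The minibatch gradient at $w^0$
has sign $\xi$, so FedSAM steps along $\nabla F_1(2\rho+\xi\rho,\xi)=0$ and
never moves. Thus $R_T=2L\rho$ for all $T$, whereas $B_T\to0$.

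\medskip\noindent\textbf{(vi)}
Let $F'(w)=-Lw$ on $[-\rho,\rho]$, extended continuously with slope $L$ on both
sides. Put $a=h\rho/(2+h)$ and $w^0=-a$. The minimizers are $\pm2\rho$, and
$D\le L\rho^2$. Both algorithms choose the perturbation $+\rho$ and move to
$-a+h(\rho-a)=a$. There both choose $-\rho$ and return to $-a$, and the cycle
repeats. At every perturbed point,
$|F'|=L(\rho-a)=2L\rho/(2+h)\ge\frac23L\rho$. \qed

\end{document}
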